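\documentclass[conference,10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,environ}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\NewEnviron{problem}[1]{\begin{center}\fbox{\parbox{0.95\columnwidth}{{\centering\scshape #1\par}\parskip=1ex\BODY}}\end{center}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\Pmax}{P^{*}_{\max}}
\newcommand{\Pavg}{P^{*}_{\mathrm{avg}}}

\begin{document}

\title{On the Computational Complexity of Reliable Blind Code Detection: Worst-Case Versus Random Codewords}
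\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an optimal receiver can tell two binary linear codes of length $n$ apart with error probability $2^{-\Omega(n)}$. We study whether an efficient receiver can come close. For worst-case codewords, on every finite binary-input channel with positive rational transition probabilities and nonzero capacity, we prove that even error probability $2^{-n^{\varepsilon}}$ is NP-hard under randomized nonadaptive reductions. For explicit codes fixed in advance, it can be as hard as separating any two disjoint NP sets. For uniformly random codewords on the binary symmetric channel, we prove two results in the opposite direction. A positive error exponent is not NP-hard under such reductions unless the polynomial hierarchy collapses. Moreover, for explicit codes it is attained by polynomial-size circuits, provided that NP has errorless heuristics that answer on three quarters of all inputs.
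\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver in a system with adaptive coding often has to infer the channel code from the noisy words that it observes~\cite{Valembois,SKY}. Balatsoukas-Stimming and Filos-Ratsikas~\cite{BF} began the complexity-theoretic study of this task for a short list of candidate codes. They reduced minimum distance decoding~\cite{BMvT} to finding the closest candidate, and they took this as a justification for the use of heuristic detectors.

However, a detector is judged by its error probability. The reduction in~\cite{BF} relies on correct answers even when two candidates are almost equally close to the observation, and a detector may get such cases wrong and still be very reliable. We therefore study the question behind~\cite{BF} directly. If an optimal detector has an exponentially small error probability, is it hard to design an efficient detector that is also reliable? And is this task as hard as decoding?

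\subsubsection*{Contributions} We show that the answers depend on whether the transmitted codewords are random. Section~\ref{sec:background} defines the two error criteria. In Section~\ref{sec:max} we treat worst-case codewords on finite channels with positive rational transition probabilities and nonzero capacity. For every $\varepsilon>0$, error $2^{-n^{\varepsilon}}$ is NP-hard under randomized reductions, even when the optimal error is $2^{-\Omega(n)}$ (Theorem~\ref{thm:np}). The result extends to any polynomial number of observations. If the codes are explicit and can be preprocessed, the same task is as hard as separating disjoint NP sets in the worst case (Theorem~\ref{thm:fixed}).

In Section~\ref{sec:avg} we treat uniformly random codewords on the binary symmetric channel. We show that a one-sided test that succeeds with constant probability can be turned into a detector with exponentially small error. Hence, if NP is easy on average, every explicit pair of codes with a positive optimal error exponent has polynomial-size detectors with a positive exponent (Theorem~\ref{thm:heur}). When the codes are part of the input, a positive exponent is not NP-hard under nonadaptive reductions unless the polynomial hierarchy collapses (Theorem~\ref{thm:barrier}). In the same model, reliably decoding a single message bit is NP-hard under such reductions (Corollary~\ref{cor:bit}). In this sense, reliable detection is easier than reliable decoding. Section~\ref{sec:open} states the limits of these results and some open problems.

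\section{Reliable Code Detection Background}\label{sec:background}
We first fix the channel model and the error criteria, and we then recall the notions from complexity theory that we need. Logarithms are in base $2$.

\subsection{Codes and Channels}
The candidates are two distinct binary linear codes $C_1,C_2$ of length $n$ and dimension $k$, given by generator matrices $\mG_1,\mG_2$. A codeword that lies in both codes says nothing about which one is in use, so we write
\begin{align}
C_1^{\circ}=C_1\setminus C_2,\qquad C_2^{\circ}=C_2\setminus C_1 .
\end{align}
The pair is \emph{$\delta$-separated} if the Hamming distance between $C_1^{\circ}$ and $C_2^{\circ}$ is at least $\delta n$. A sequence of pairs is \emph{explicit} if its $m$-th member has length at least $m$ and can be constructed in time polynomial in $m$.

By a \emph{noisy channel} we mean a memoryless channel $W$ with binary input and a finite output alphabet, whose transition probabilities are positive and rational, and for which $W(\cdot|0)\neq W(\cdot|1)$. The main example is the binary symmetric channel BSC$(p)$ with rational $p\in(0,\frac12)$.

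\subsection{Maximal \& Average Error Probability}
A detector receives $N$ noisy codewords of one candidate $C_i$ and has to output $i$. Its \emph{maximal error} is the largest error probability over $i\in\{1,2\}$ and over all $N$-tuples of codewords in $C_i^{\circ}$. Its \emph{average error} is the error probability when $i$ is uniform and the codewords are uniform in $C_i$. We denote the optimal values by $\Pmax$ and $\Pavg$. The latter is attained by maximum likelihood code detection~\cite{Valembois,BF}. Unless stated otherwise, $N=1$. For either criterion, we consider the following task.

\begin{problem}{Reliable Code Detection}
\textbf{Input:} Generator matrices $\mG_1,\mG_2$ and $N$ noisy codewords of $C_i$, where $i$ is unknown.

\textbf{Promise:} The optimal error for $(C_1,C_2)$ is at most $2^{-cNn}$, where $c>0$ is a constant.

\textbf{Output:} The index $i$, with a prescribed error probability that may be much larger than the optimal one.
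\end{problem}

\subsection{Complexity Notions}
A randomized reduction is \emph{nonadaptive} if it prepares all its queries before seeing any answer. Two disjoint sets $A_0,A_1\in\mathrm{NP}$ are \emph{separable} if some polynomial-size circuits output $0$ on $A_0$ and $1$ on $A_1$ (cf.~\cite{GS88}). Inseparable pairs exist if, for example, factoring has no polynomial-size circuits.

We say that \emph{NP is easy on average} if every NP language has polynomial-size circuits that always output either the correct answer or ``?'', and that output ``?'' on at most a quarter of the strings of each length. This is not known to imply that disjoint NP sets are separable.

AM is the class of languages with constant-round public-coin interactive proofs~\cite{BM}. If $\mathrm{NP}\subseteq\mathrm{coAM}$, then the polynomial hierarchy collapses~\cite{BHZ}.

\section{Reliable Detection for Worst-Case Codewords}\label{sec:max}
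In this section, we prove two hardness results for the maximal error. In the first, the codes are part of the input.

\begin{theorem}\label{thm:np}
For every noisy channel there is $c>0$ with the following property. Let $\varepsilon>0$ and let $N=N(n)\geq1$ be polynomially bounded and computable in polynomial time. Suppose that a randomized polynomial-time detector has maximal error at most $2^{-Nn^{\varepsilon}}$ on all sufficiently long pairs with $\Pmax\leq2^{-cNn}$. Then $\mathrm{NP}=\mathrm{RP}$. The reduction is nonadaptive.
\end{theorem}

In practice, the candidates are fixed by a standard, and the detector may be the result of unlimited preprocessing. Exact decoding remains hard in that setting~\cite{BN}. The second result gives the counterpart for reliable detection.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $\delta>0$ such that the following hold.
\begin{enumerate}
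\item Suppose that an inseparable pair of disjoint NP sets exists. For every noisy channel and every $\varepsilon>0$, there is an explicit sequence of $\delta$-separated pairs with $\Pmax\leq2^{-\Omega(n)}$ for which no polynomial-size circuits have maximal error at most $2^{-n^{\varepsilon}}$.
\item Suppose that no such pair exists. On BSC$(p)$ with $p<\delta/2$, every explicit sequence of $\delta$-separated pairs has polynomial-size detectors with maximal error $2^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

The closest earlier work concerns approximate and bounded distance decoding~\cite{ABSS,DMS,KL}, including the recent polynomial-factor hardness proofs based on power sums~\cite{OpenAI,Gao}. From the latter we take the idea of encoding a solution by tables of polynomial values and recovering it from a Hankel matrix. Low-rank moment matrices also play a central role in~\cite{GRT}. We give a self-contained construction because we need a gap of $n^{1-\varepsilon}$ for a code that does not depend on the instance.

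Consider a system of equations of degree at most two over $\F_2$ in variables $z_1,\ldots,z_m$, together with an integer $0\leq m_0<m$. We view the first $m_0$ variables as an input and $z_m$ as an output. The system is \emph{single-valued} if any two solutions with the same input have the same output. Both theorems follow from the next lemma.

\begin{lemma}\label{lem:embed}
There is an absolute constant $\delta>0$ such that, for every $\varepsilon>0$, the following holds. From a system as above with sufficiently large $m$, one can construct in polynomial time two codes $C_1,C_2$ of length $n\geq m$ and dimension $k\leq 2n/m$ with these properties:
\begin{enumerate}
\item $C_1^{\circ}$ and $C_2^{\circ}$ are cosets of $C_1\cap C_2$.
\item If the system is single-valued, the pair is $\delta$-separated.
\item Given $\varphi\in\F_2^{m_0}$, one can compute in polynomial time a word $\vt(\varphi)$ such that, for every solution $\vz$ with input $\varphi$, the distance from $\vt(\varphi)$ to $C^{\circ}_{1+z_m}$ is at most $n^{\varepsilon}$.
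\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lem:embed} with a gadget that represents a long sequence of powers of a field element by a very sparse binary vector. Fix an integer $r\geq1$, let $m\geq4r$, and set
\begin{align}
h=m^{r},\qquad T=h^{r}=m^{r^2}.
\end{align}
Let $q$ be the least power of two with $q\geq2rhm$, so that $q\leq m^{r+2}$. Let $\K=\F_q(\xi)$ be an extension of $\F_q$ of degree $m$, which can be constructed in polynomial time~\cite{Shoup}. We denote its algebraic closure by $\overline{\K}$ and we use the convention $0^0=1$.

\begin{lemma}\label{lem:gadget}
One can construct in polynomial time a subspace $\mathcal{T}\subseteq\F_2^{q^{r+1}}$ and $\F_2$-linear maps $s_0,\ldots,s_{T-1}\colon\mathcal{T}\to\K$ with the following properties:
\begin{enumerate}
\item For every $\theta\in\K$ there is $\ve_{\theta}\in\mathcal{T}$ of weight $q$ such that $s_a(\ve_{\theta})=\theta^a$ for all $a<T$.
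\item For every $\ve\in\mathcal{T}$ of weight $w<T/2$ there is a set $U\subseteq\overline{\K}$ of size at most $w$ such that $s_a(\ve)=\sum_{\theta\in U}\theta^a$ for all $a<T$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By Lagrange interpolation, there are $\ell_x\in\K$ such that $A(\xi)=\sum_{x\in\F_q}\ell_xA(x)$ for every polynomial $A$ of degree less than $q$. For $0\leq a<T$, let $a_0,\ldots,a_{r-1}$ be the digits of $a$ in base $h$. Index the coordinates of $\ve$ by pairs $(x,\alpha)\in\F_q\times\F_q^r$, and define a $T\times T$ matrix over $\K$ by
\begin{align}
\mM(\ve)_{a,b}=\sum_{x,\alpha}e_{x,\alpha}\,\ell_x\prod_{i=0}^{r-1}\alpha_i^{a_i+b_i}.\label{eq:matrix}
\end{align}
Each coordinate contributes a matrix of rank at most one. Therefore, $\operatorname{rank}\mM(\ve)\leq\wt(\ve)$. Let $\mathcal{T}$ consist of the vectors for which $\mM(\ve)_{a,b}$ depends only on $a+b$, say $\mM(\ve)_{a,b}=s_{a+b}$, and for which $s_{2a}=s_a^2$ for all $a<T$. These conditions are $\F_2$-linear.

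For the first property, we use the correlated polynomials of Parvaresh and Vardy~\cite{PV}. Let $A_i$ be the polynomial over $\F_q$ of degree less than $m$ with $A_i(\xi)=\theta^{h^i}$. Let $\ve_\theta$ have ones at the $q$ positions $(x,(A_0(x),\ldots,A_{r-1}(x)))$. The polynomial $\prod_iA_i^{a_i+b_i}$ has degree less than $2rhm\leq q$, so \eqref{eq:matrix} equals its value at $\xi$, which is $\theta^{a+b}$.

For the second property, we argue as in BCH decoding~\cite{Peterson}. The first $w+1$ columns of $\mM(\ve)$ are dependent. Thus, there is a nonzero $R(Y)=\sum_{b\leq w}R_bY^b$ with $\sum_bR_bs_{a+b}=0$ for all $a<T$. We work with Laurent series in $Y^{-1}$ and set $F=\sum_{a\leq2T-2}s_aY^{-a-1}$. Then $RF=P+O(Y^{-T-1})$ for a polynomial $P$ with $\deg P<\deg R$. Hence $f=P/R$ satisfies
\begin{align}
F=f+O(Y^{-T-1}).\label{eq:pade}
\end{align}
In characteristic two, the conditions $s_{2a}=s_a^2$ give $F'+F^2=O(Y^{-2T-2})$, and so $f'+f^2=O(Y^{-T-2})$. The polynomial $R^2(f'+f^2)$ is then $O(Y^{2w-T-2})$, so it is zero and $f'=f^2$.

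At a pole of $f$ of order $\nu$, the function $f^2$ has a pole of order $2\nu$, while $f'$ has one of order at most $\nu+1$. Thus, all poles are simple. Comparing leading terms shows that every residue equals its square, and so equals $1$. Since $f$ vanishes at infinity, $f=\sum_{\theta\in U}(Y-\theta)^{-1}$ for a set $U$ of roots of $R$. Expanding this in \eqref{eq:pade} gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:embed}]
We proceed in four steps.

\textbf{Step 1: A linear system.} Let $\beta_l=\xi^{l-1}$ for $1\leq l\leq m$. These elements are linearly independent over $\F_2$, and we identify $\vz\in\F_2^m$ with $\sum_l z_l\beta_l\in\K$. Consider vectors $\ve$ that consist of one block $\ve^{g}\in\mathcal{T}$ for each multilinear monomial $g$ of degree at most two (including $g=1$), and one block $\vd^{l}\in\mathcal{T}$ for each $m_0<l\leq m$. There are at most $m^2$ blocks. We pad with zeros to the length $n_0=m^{r^2+3r+4}$, which is a perfect square.

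Monomials are reduced using $z_l^2=z_l$. Let $\mathcal{L}$ be the space of the vectors that satisfy, for all $a\leq T-2$,
\begin{align}
s_{a+1}(\ve^{g})&=\sum_{l=1}^m\beta_l\,s_a(\ve^{gz_l})\quad\text{if }\deg g\leq1,\label{eq:bits}\\
\sum_{g\in\mathcal{E}}s_a(\ve^{g})&=0\quad\text{for each equation }\sum_{g\in\mathcal{E}}g=0.\label{eq:eqs}
\end{align}
On $\mathcal{L}$ we define $\lambda(\ve)=s_0(\ve^{z_m})$, which lies in $\F_2$ because $s_0=s_0^2$. We also define $\sigma=(\sigma_a)_{a\leq T-2}$ by
\begin{align}
\sigma_a(\ve)=s_a(\ve^{1})+\sum_{l>m_0}\sum_{b<a}\binom{a}{b}\beta_l^{a-b}s_b(\vd^{l}).
\end{align}
If the $s_b(\vd^l)$ are the power sums of a set $V$, the inner sum is $\sum_{\theta\in V}(\theta^a+(\theta+\beta_l)^a)$.

Let $\vz$ be a solution with input $\varphi$, and set $\theta_l=\sum_{i\leq l}z_i\beta_i$. Let $\ve(\vz)$ have the blocks $\ve^g=g(\vz)\ve_{\theta_m}$ and $\vd^l=z_l\ve_{\theta_{l-1}}$. This vector lies in $\mathcal{L}$ and has weight at most $m^{r+4}$. The sum in $\sigma_a$ telescopes, so
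\begin{align}
\lambda(\ve(\vz))=z_m,\qquad\sigma_a(\ve(\vz))=\theta_{m_0}^a.\label{eq:honest}
\end{align}
Note that $\theta_{m_0}$ depends only on $\varphi$.

\textbf{Step 2: Soundness.} We claim that, for a single-valued system and $\ve\in\mathcal{L}$,
\begin{align}
\sigma(\ve)=0\text{ and }\lambda(\ve)=1\quad\Longrightarrow\quad\wt(\ve)\geq T/2.\label{eq:sound}
\end{align}
Suppose that $\sigma(\ve)=0$ and $\wt(\ve)<T/2$. Lemma~\ref{lem:gadget} assigns sets $U_g$ and $V_l$ to the blocks, of total size less than $T/2$. By the Vandermonde determinant, a function $\psi\colon\overline{\K}\to\overline{\K}$ with at most $T-1$ nonzero values is zero if $\sum_\theta\psi(\theta)\theta^a=0$ for all $a\leq T-2$. Applying this to \eqref{eq:bits} gives
\begin{align}
\theta\cdot\mathbf{1}_{U_g}(\theta)=\sum_{l}\beta_l\,\mathbf{1}_{U_{gz_l}}(\theta)\quad\text{if }\deg g\leq1 .
\end{align}
We use this first for $g=1$ and then for $g=z_i$. Since the $\beta_l$ are independent over $\F_2$, every $U_g$ is contained in $U_1$, every element of $U_1$ is a vector $\vz\in\F_2^m$, and $\mathbf{1}_{U_g}(\vz)=g(\vz)$ on $U_1$. In the same way, \eqref{eq:eqs} now shows that every element of $U_1$ is a solution. Moreover, $\lambda(\ve)$ is the parity of the number of these solutions with $z_m=1$.

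Finally, $\sigma(\ve)=0$ shows that $U_1$ is the symmetric difference of all the sets $V_l$ and $V_l+\beta_l$. Here, the sets involved have at most $2\wt(\ve)\leq T-1$ elements in total. Thus, $U_1$ has an even number of elements in each coset of the $\F_2$-span of $\{\beta_l:l>m_0\}$. Solutions in one coset have the same input, and hence the same output. So $\lambda(\ve)=0$, which proves \eqref{eq:sound}.

\textbf{Step 3: Distance amplification.} We follow~\cite{ABNNR}. Take a power of the Margulis--Gabber--Galil expander on $n_0$ vertices~\cite{HLW} whose nontrivial normalized eigenvalues have absolute value at most $\sqrt{T/(4n_0)}$. Since $n_0/T=m^{3r+4}$, its degree can be taken to be $D=m^{O(r)}$. By the expander mixing lemma, every set of at least $T/2$ vertices has at least $n_0/2$ neighbors.

For each vertex, encode the $D$ bits of $\ve$ at its neighbors with a linear code of constant rate and constant relative distance $\delta_0$~\cite{Justesen}, and repeat the result $m$ times. This defines an injective linear map $\Phi$ with output length $n_1\geq mn_0$. We have $\wt(\Phi(\ve))\leq m^{O(r)}\wt(\ve)$, and $\wt(\Phi(\ve))\geq\delta_0n_1/2$ whenever $\wt(\ve)\geq T/2$. The implied constants are absolute.

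\textbf{Step 4: The codes.} For bits $y,y'$, let $\Psi(\ve,y,y')$ consist of $\Phi(\ve)$, followed by $n_1$ copies of $y$ and one copy of $y'$. Its length is $n=2n_1+1$. With $\ve$ ranging over the kernel of $\sigma$ in $\mathcal{L}$, define
\begin{align}
C_1&=\{\Psi(\ve,y,y'):\lambda(\ve)+y=0\},\\
C_2&=\{\Psi(\ve,y,y'):\lambda(\ve)+y=y'\}.
\end{align}
Both codes have the same dimension $k\leq n_0+1\leq2n/m$. The set $C_i^{\circ}$ is given by $y'=1$ and $\lambda(\ve)+y=i-1$, which proves the first property. A word of $C_1^\circ$ and a word of $C_2^\circ$ differ by some $\Psi(\ve,y,0)$ with $y=1$ or $\lambda(\ve)=1$. By \eqref{eq:sound}, this difference has weight at least $\delta_0n_1/2$, so the second property holds with $\delta=\delta_0/6$.

Given $\varphi$, use Gaussian elimination to find $\ve_0\in\mathcal{L}$ with $\sigma_a(\ve_0)=\theta_{m_0}^a$ for all $a\leq T-2$. If there is none, then by \eqref{eq:honest} no solution has input $\varphi$, and $\vt(\varphi)$ can be arbitrary. Otherwise, set $\vt(\varphi)=\Psi(\ve_0,\lambda(\ve_0),1)$. For a solution $\vz$ with input $\varphi$, \eqref{eq:honest} shows that $\Psi(\ve_0+\ve(\vz),\lambda(\ve_0),1)$ lies in $C^{\circ}_{1+z_m}$. Its distance from $\vt(\varphi)$ is $m^{O(r)}$, while $n\geq m^{r^2}$. Taking $r$ large in terms of $\varepsilon$ proves the third property.
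\end{IEEEproof}

\begin{algorithm}[t]
\KwData{A quadratic system and an input $\varphi$.}
\KwResult{An estimate of the output bit $z_m$.}
Compute $C_1,C_2,\vt(\varphi)$ by Lemma~\ref{lem:embed} with $\varepsilon/2$\;
\For{$l=1,\ldots,N$}{
Draw $\mathbf{c}_l$ uniformly from $C_1\cap C_2$\;
Obtain $\vx_l$ by passing $\vt(\varphi)+\mathbf{c}_l$ through $W$\;
}
\Return{$\mathcal{D}(\mG_1,\mG_2,\vx_1,\ldots,\vx_N)-1$}\;
\caption{Evaluating a single-valued system with a detector $\mathcal{D}$.}\label{alg:eval}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:np}]
We first check the promise for the codes of a single-valued system. Let $B=\sum_x\sqrt{W(x|0)W(x|1)}<1$. Consider the detector that finds the most likely $N$-tuple in $(C_1^\circ)^N\cup(C_2^\circ)^N$. By the Bhattacharyya bound and a union bound,
\begin{align}
\Pmax\leq\big(2^{k}B^{\delta n}\big)^N\leq2^{-cNn},\qquad c=\tfrac{\delta}{2}\log\tfrac1B,\label{eq:promise}
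\end{align}
for sufficiently large $m$, because $k\leq2n/m$.

Next, suppose that the system has a solution $\vz$ with input $\varphi$, and run Algorithm~\ref{alg:eval}. The words that it passes through the channel differ in at most $Nn^{\varepsilon/2}$ positions from $N$ independent uniform codewords of $C^{\circ}_{1+z_m}$. Let $\kappa$ be the largest ratio of two transition probabilities. Every event is at most $\kappa^{Nn^{\varepsilon/2}}$ times as likely in Algorithm~\ref{alg:eval} as it is when those codewords are sent. Thus, the algorithm errs with probability at most
\begin{align}
\kappa^{Nn^{\varepsilon/2}}\,2^{-Nn^{\varepsilon}}\leq\frac{1}{10m}\label{eq:transfer}
\end{align}
for sufficiently large $m$.

Now take an instance of SAT. The Valiant--Vazirani reduction~\cite{VV} produces polynomially many circuits such that, if the instance is satisfiable, then with probability at least $0.9$ one of them has exactly one satisfying assignment. If it is unsatisfiable, so are all the circuits. Introducing a variable for each gate turns each circuit into a quadratic system with the same number of solutions. We can make $m$ large by adding variables that are forced to be zero.

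For each variable of each system, append a copy of it as the last variable, set $m_0=0$, and run Algorithm~\ref{alg:eval}. A system with a unique solution is single-valued, so by \eqref{eq:transfer} we recover this solution with probability at least $0.9$. We accept only if some recovered assignment is a solution. All queries are prepared in advance, and unsatisfiable instances are never accepted.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Let $A_0,A_1$ be inseparable. For each input length $m_0$, take a quadratic system that expresses ``the remaining variables contain a witness for $\varphi\in A_{z_m}$'', padded so that $m$ is large. It is single-valued because $A_0$ and $A_1$ are disjoint. The codes of Lemma~\ref{lem:embed} depend on $m_0$ but not on $\varphi$, so they form an explicit sequence, and they satisfy \eqref{eq:promise}. By \eqref{eq:transfer}, polynomial-size detectors with maximal error $2^{-n^\varepsilon}$ turn Algorithm~\ref{alg:eval} into randomized circuits that separate $A_0$ from $A_1$. Taking majorities and fixing the coins gives a contradiction.

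For the second part, consider the pairs $(1^m,\vx)$ such that $\vx$ is at distance less than $\delta n/2$ from $C_i^{\circ}$ in the $m$-th member of the sequence. For $i=1,2$, these form two disjoint NP sets. A circuit that separates them errs only if the channel flips at least $\delta n/2$ bits, which has probability $2^{-\Omega(n)}$.
\end{IEEEproof}

For decoding, the hardness persists when the codeword is uniformly random.

\begin{corollary}\label{cor:bit}
On every noisy channel there is $c>0$ such that, for every $\varepsilon>0$, the following is NP-hard under randomized nonadaptive reductions: given a generator matrix and a noisy encoding of a uniform message, recover the first message bit with error at most $2^{-n^{\varepsilon}}$, under the promise that error $2^{-cn}$ is possible.
\end{corollary}
\begin{IEEEproof}
Deleting the last coordinate of $C_1^{\circ}\cup C_2^{\circ}$ gives a linear code, and we choose its generator matrix so that $\lambda(\ve)+y$ is the first message bit. A decoder for this bit with error $\eta$ is a detector with error at most $2\eta$ for a uniform codeword of either $C_i^{\circ}$. This is all that \eqref{eq:transfer} uses, and constant factors do not affect it.
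\end{IEEEproof}

\section{Reliable Detection for Random Codewords}\label{sec:avg}
We now turn to the average error on BSC$(p)$, for a fixed rational $p\in(0,\frac12)$. The codes of Section~\ref{sec:max} share half of their codewords, so they have $\Pavg\geq\frac14$. One might expect this to be a removable defect of the construction. The next two theorems show that it reflects a real obstacle.

\begin{theorem}\label{thm:heur}
There is a constant $K=K(p)$ such that the following holds if NP is easy on average. Every explicit sequence of pairs with $\Pavg\leq2^{-E}$, where $E=E(n)\geq K\sqrt{n}$, has polynomial-size detectors with average error at most $2^{-E^2/(Kn)}$. In particular, if $\Pavg\leq2^{-\Omega(n)}$, these detectors have average error $2^{-\Omega(n)}$.
\end{theorem}

Call a deterministic detector \emph{$(c,c')$-reliable} if its average error is at most $2^{-c'n}$ on every pair with $\Pavg\leq2^{-cn}$. We place no bound on its complexity.

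\begin{theorem}\label{thm:barrier}
For every rational $c>0$ there is $c'>0$ with the following property. Suppose that a randomized polynomial-time nonadaptive reduction decides a language $A$ with probability at least $2/3$ whenever its oracle is a $(c,c')$-reliable detector. Then $A\in\mathrm{AM}\cap\mathrm{coAM}$. In particular, $A$ is not NP-hard unless the polynomial hierarchy collapses.
\end{theorem}

Theorem~\ref{thm:barrier} also covers reductions that only need error $2^{-n^\varepsilon}$ on long codes, with $\varepsilon<1$, since these must work for a larger class of oracles. Together with Corollary~\ref{cor:bit}, it separates detection from decoding with respect to nonadaptive reductions, unless the polynomial hierarchy collapses.

Both proofs rest on one fact. If two linear codes can be told apart reliably, then one of the two syndromes is much more compressible when its own code is in use than when the other code is. To exploit this, we use hashing in the spirit of~\cite{IL,Hirahara}, and the treatment of frequent queries due to Bogdanov and Trevisan~\cite{BT} and Hirahara and Watanabe~\cite{HW}.

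Let $\mu$ be the distribution of the noise vector $\ve$, and let $L=\log\frac{1-p}{p}$. For a linear code $C$, define
\begin{align}
\iota_C(\ve)=-\log\mu(\ve+C),\qquad H_C=\mathbb{E}\,\iota_C(\ve).
\end{align}
Thus, $H_C$ is the entropy of the syndrome of the noise. Flipping one bit of $\ve$ changes $\iota_C$ by at most $L$, so McDiarmid's inequality~\cite{McDiarmid} gives
\begin{align}
\Pr\big[|\iota_C(\ve)-H_C|\geq t\big]\leq\tau(t):=2e^{-2t^2/(nL^2)}.\label{eq:conc}
\end{align}
Let $S=C_1+C_2$ and $j=\dim S-k$. Each coset of $S$ contains $2^j$ cosets of $C_i$. Let $\vx$ be the observation. Under either hypothesis, $\vx+S=\ve+S$. If $C_i$ is in use, then $\vx+C_i=\ve+C_i$. If the other code is in use, then $\vx+C_i$ is uniform among these $2^j$ cosets, given $\vx+S$. We define the \emph{entropy deficits}
\begin{align}
\Delta_i=j-(H_{C_i}-H_S)\in[0,j].
\end{align}

\begin{lemma}\label{lem:deficit}
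If $\Pavg\leq2^{-E}$, then $\max(\Delta_1,\Delta_2)\geq E-4L\sqrt{n}-4$.
\end{lemma}
\begin{IEEEproof}
Let $Z$ range over the cosets of $S$, and let $U$ and $V$ range over the cosets of $C_1$ and $C_2$ in $Z$. Write $\mu_Z(\cdot)=\mu(\cdot)/\mu(Z)$. Every $U$ meets every $V$ in exactly $2^{k-j}$ words. Such a word has probability $2^{-k}\mu(U)$ under $C_1$ and $2^{-k}\mu(V)$ under $C_2$. Therefore,
\begin{align}
2\Pavg=2^{-j}\sum_Z\mu(Z)\sum_{U,V}\min\big(\mu_Z(U),\mu_Z(V)\big).\label{eq:product}
\end{align}
Let $\Delta=\max(\Delta_1,\Delta_2)$, $t=2L\sqrt n$, and $\gamma=2^{\Delta-j+2t}$. Call a coset \emph{light} if its $\mu_Z$-probability is at most $\gamma$. By \eqref{eq:conc}, each $\ve+C_i$ is light except with probability $2\tau(t)<1/100$. By Markov's inequality, there is a set of cosets $Z$ of total probability at least $1/2$ in which the light $U$ and the light $V$ each have $\mu_Z$-probability at least $1/2$. For light $U$ and $V$, the minimum in \eqref{eq:product} is at least $\mu_Z(U)\mu_Z(V)/\gamma$. Hence $2\Pavg\geq2^{-j}/(8\gamma)=2^{-\Delta-2t-3}$.
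\end{IEEEproof}

We next turn a large deficit into a detector. Suppose that $\Delta_1\geq\Delta_2$, and let $\mathbf{H}$ be a parity-check matrix of $C_1$. For nonnegative integers $w,a,b$, a \emph{test} is a tuple $(\mathbf{A},\mathbf{u},\mathbf{B},\mathbf{v})$ in $\F_2^{a\times n}\times\F_2^a\times\F_2^{b\times(n-k)}\times\F_2^b$. It is \emph{solvable} if there is a vector $\ve'$ with
\begin{align}
\wt(\ve')\leq w,\qquad\mathbf{A}\ve'=\mathbf{u},\qquad\mathbf{B}\mathbf{H}\ve'=\mathbf{v}.
\end{align}
A \emph{refuter} is a function that rejects no solvable test and that rejects at least half of all tests.

\begin{algorithm}[t]
\KwData{An observation $\vx$.}
\KwResult{The index of the detected code.}
\For{$l=1,\ldots,n$}{
Draw $\mathbf{A},\mathbf{u},\mathbf{B}$ uniformly\;
\If{the refuter rejects $(\mathbf{A},\mathbf{u},\mathbf{B},\mathbf{B}\mathbf{H}\vx)$}{\Return{$2$}\;}
}
\Return{$1$}\;
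\caption{A reliable detector built from a refuter.}\label{alg:detect}
\end{algorithm}

\begin{lemma}\label{lem:amplify}
Let $t=\Delta_1/10\geq3$. There are $w,a,b=O(n)$ such that at most a quarter of all tests are solvable and, with any refuter, Algorithm~\ref{alg:detect} has average error at most
\begin{align}
2\tau(t)+(n+1)2^{-t}+(3/4)^n.\label{eq:amp}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $H_0$ be the entropy of $\ve$, which corresponds to the zero code in \eqref{eq:conc}, and let $H_1=H_{C_1}$. The vectors with $\mu(\ve)\geq2^{-H_0-t}$ form a Hamming ball of size at most $2^{H_0+t}$. Let $w$ be its radius, and set
\begin{align}
a=\max\big(0,\lfloor H_0-H_1-4t\rfloor\big),\qquad b=\lceil H_1+6t\rceil.
\end{align}
The fraction of solvable tests is at most $2^{H_0+t-a-b}\leq2^{1-t}\leq1/4$.

Suppose that $C_1$ is in use. Call $\ve$ \emph{typical} if $|\log\mu(\ve)+H_0|\leq t$ and $\iota_{C_1}(\ve)\leq H_1+t$. This fails with probability at most $2\tau(t)$. Call a coset of $C_1$ \emph{poor} if it has fewer than $2^{H_0-H_1-3t}$ points in the ball. Typical vectors lie in the ball and in at most $2^{H_1+t}$ cosets. Thus, the probability that $\ve$ is typical and lies in a poor coset is at most
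\begin{align}
2^{H_1+t}\cdot2^{H_0-H_1-3t}\cdot2^{-H_0+t}=2^{-t}.
\end{align}
Now let $\ve$ be typical, in a coset that is not poor. If $a=0$, then $\ve$ solves every test that the algorithm draws. If $a>0$, the coset has at least $2^{a+t}$ points in the ball, and the events $\mathbf{A}\ve'=\mathbf{u}$ for these points are pairwise independent. By Chebyshev's inequality, each test is unsolvable with probability at most $2^{-t}$. The error is therefore at most $2\tau(t)+(n+1)2^{-t}$.

Suppose that $C_2$ is in use. Call a syndrome $\mathbf{s}$ \emph{bad} if $(\mathbf{A},\mathbf{u},\mathbf{B},\mathbf{Bs})$ is rejected with probability less than $1/4$. Let $\mathbf{s}$ be uniform among the bad syndromes, and let $\nu$ be their number. By the leftover hash lemma~\cite{HILL}, the resulting test is within statistical distance $\frac12\sqrt{2^b/\nu}$ of a uniform test. A uniform test is rejected with probability at least $1/2$, so $\nu\leq2^{b+2}$.

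Except with probability $\tau(t)$, we have $\iota_S(\ve)\geq H_S-t$. In that case, the observed syndrome is one whose probability under $C_2$ is at most $2^{-H_S+t-j}=2^{-H_1-9t}$. So it is bad with probability at most $\tau(t)+2^{3-3t}$. A syndrome that is not bad survives all $n$ tests with probability at most $(3/4)^n$. Under both hypotheses, the error is at most \eqref{eq:amp}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:heur}]
For large $K$, Lemma~\ref{lem:deficit} gives an index $i$ with $E/2\leq\Delta_i\leq n$. We apply Lemma~\ref{lem:amplify}, exchanging the two codes if $i=2$. Since $E\geq K\sqrt n$, the bound \eqref{eq:amp} is at most $2^{-E^2/(Kn)}$ when $K$ is large in terms of $p$.

It remains to find a refuter. Since the sequence is explicit, the solvable tests for all its members and all choices of $(i,w,a,b)$ form one NP language. Here, we encode the member and the parameters in the input length, and surplus bits are ignored. At the lengths that we need, at most a quarter of the inputs are solvable and at most a quarter are answered by ``?''. Fixing the surplus bits suitably, we obtain a polynomial-size refuter. Finally, we fix the coins of Algorithm~\ref{alg:detect} without increasing its average error.
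\end{IEEEproof}

For Theorem~\ref{thm:barrier}, we need two known protocols. For a circuit $f$ with uniform input $\omega$, let $I_f(\omega)=-\log\Pr_{\omega'}[f(\omega')=f(\omega)]$. Its mean is the entropy $H(f)$ of the output. For any inverse polynomial precision, there are constant-round public-coin protocols with exponentially small error that certify an upper bound on $I_f(\omega)$ for a given $\omega$~\cite{GS86}, and both an upper and a lower bound on $H(f)$~\cite{GSV,Fortnow,AH}. The second protocol applies to $H_C$, since the noise can be sampled with exponentially small error.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:barrier}]
Fix an input of the reduction. We may assume that it makes exactly $M$ queries, each of the form $(\mG_1,\mG_2,\vx)$. Let $Q$ be the distribution of a uniformly chosen query in a random run. We construct a reliable detector tailored to $Q$, and we then simulate its answers.

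\textbf{Step 1: The detector.} Let $\rho\in[0,1)$, and let $n^*$ be a large constant that depends on $c$ and $p$. On codes of length $n<\max(n^*,\frac4c\log(100M))$, the detector $\mathcal{D}_\rho$ uses maximum likelihood. This takes time $2^{O(n)}$, which is polynomial in $M$.

On longer codes, it sets $i=1$ if $H_{C_2}-H_{C_1}\geq\rho$, and $i=2$ otherwise. Let $J_i=-\log Q(\vx+C_i\mid\mG_1,\mG_2,\vx+S)$, with $J_i=\infty$ if the conditioning event has probability zero. Call the query
\begin{align}
\text{\emph{likely} if }&\ \mu(\vx+C_i)/\mu(\vx+S)\geq2^{-j+cn/2},\\
\text{\emph{frequent} if }&\ J_i\leq j-cn/4+\rho.
\end{align}
The detector outputs $i$ if the query is likely or frequent, and it outputs $3-i$ otherwise.

Suppose that $\Pavg\leq2^{-cn}$. Since $H_{C_2}-H_{C_1}=\Delta_1-\Delta_2$, Lemma~\ref{lem:deficit} gives $\Delta_i\geq\max(\Delta_1,\Delta_2)-1\geq3cn/4$. If $C_i$ is in use, then by \eqref{eq:conc} the query is likely except with probability $2\tau(cn/8)$. Each coset of $S$ contains at most $2^{j-cn/2}$ likely cosets of $C_i$ and at most $2^{j-cn/4+1}$ frequent ones. If the other code is in use, the error is therefore at most $2^{-cn/2}+2^{1-cn/4}$. Thus, $\mathcal{D}_\rho$ is $(c,c')$-reliable for some $c'\in(0,c]$ that depends only on $c$ and $p$.

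\textbf{Step 2: Removing the hard condition.} Let $\mathcal{D}'_\rho$ be the same detector, except that on long codes it outputs $i$ only for frequent queries. Conditionally on $(\mG_1,\mG_2,\vx+S)$, the $Q$-probability of a query that is likely but not frequent is at most
\begin{align}
2^{j-cn/2}\cdot2^{-j+cn/4}=2^{-cn/4}\leq\frac{1}{100M}.
\end{align}
By a union bound over the $M$ queries, the reduction with oracle $\mathcal{D}'_\rho$ is correct with probability at least $2/3-0.01$, for every $\rho$.

\textbf{Step 3: Simulation.} The answer of $\mathcal{D}'_\rho$ to a long query is determined by comparing the three numbers $H_{C_2}-H_{C_1}$, $J_1$, and $J_2$ with known thresholds that are shifted by $\rho$. Let $f_0$ be the circuit that maps the coins of the reduction and a query index to $(\mG_1,\mG_2,\vx+S)$. Let $f_1,f_2$ do the same with $C_1,C_2$ in place of $S$. Then $J_i=I_{f_i}-I_{f_0}$.

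Set $\eta=1/(1500M)$ and $\eta'=\eta/(1200M)$. The verifier samples polynomially many independent runs, each with its own $\rho$ drawn uniformly from the multiples of $\eta$ in $[0,1)$. Call a run \emph{unstable} if one of its at most $3M$ numbers is within $2\eta$ of its threshold. This has probability at most $15M\eta=0.01$. By Hoeffding's inequality, the following hold with high probability. At most $2\%$ of the runs are unstable, at least $64\%$ are correct with oracle $\mathcal{D}'_\rho$, and for each $f\in\{f_0,f_1,f_2\}$ the average of $I_f$ over all sampled queries is within $\eta'$ of $H(f)$.

The prover certifies all the entropies $H_{C_i}$ to within $\eta$. For each $f$ and each sampled query, it sends a value $\tilde I_f$ and certifies that $I_f\leq\tilde I_f+\eta'$. It also certifies that the average of the $\tilde I_f$ is at most $H(f)+2\eta'$. An honest prover can do so by sending the true values.

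If the certified statements are true, the numbers $\tilde I_f+\eta'-I_f$ are nonnegative and have average at most $4\eta'$. By Markov's inequality, the fraction of runs that contain a value with $|\tilde I_f-I_f|>\eta$ is at most $12M\eta'/\eta=0.01$. In every other stable run, the claimed values give exactly the answers of $\mathcal{D}'_\rho$. Thus, at least $61\%$ of the simulated runs have the correct outcome, and the verifier takes the majority. The protocol has a constant number of rounds, and it certifies both membership and non-membership in $A$.
\end{IEEEproof}

\section{Limitations and Open Problems}\label{sec:open}
Our hardness results concern error probabilities as small as $2^{-n^{\varepsilon}}$, and they say nothing about constant error. The hard candidates are far from each other, but we do not claim that either has a large minimum distance. In the other direction, Theorems~\ref{thm:heur} and~\ref{thm:barrier} do not provide an efficient detector. They restrict the assumptions on which a hardness proof can rest. We see three natural questions.

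\subsection{Adaptive Reductions}
The detector $\mathcal{D}_\rho$ is defined from the query distribution, which is circular if queries depend on earlier answers. The reduction in~\cite{BF} is adaptive. We do not know whether adaptivity can make a positive average error exponent NP-hard.

\subsection{The Optimal Exponent}
Theorem~\ref{thm:heur} turns an optimal error $2^{-E}$ into $2^{-\Omega(E^2/n)}$, because it goes through Shannon entropies. It would be interesting to know whether $2^{-\Omega(E)}$ is possible under the same assumption, and whether attaining the \emph{optimal} average error exponent is NP-hard.

\subsection{Subclasses of Linear Codes}
The constraints in Lemma~\ref{lem:gadget} are dense. Our proofs therefore do not settle the maximal error problem for the LDPC and polar codes that motivate~\cite{BF}.

\section{Conclusion}
We studied blind code detection in terms of error probability. For worst-case codewords, error $2^{-n^\varepsilon}$ is NP-hard under randomized reductions even when error $2^{-\Omega(n)}$ is possible, and preprocessing does not remove the difficulty if inseparable NP pairs exist. For random codewords on the BSC, reliable detection reduces to testing whether a syndrome is compressible. As a result, a positive exponent is not NP-hard under nonadaptive reductions unless the polynomial hierarchy collapses, although the corresponding task for decoding one message bit is.

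\end{document}
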